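# A Short Proof That Three Multivariate Medians Locate the Center of Halfspace Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Zuo and Serfling established that if a distribution is halfspace symmetric about a unique point, then its $L^2$ (spatial), halfspace and projection medians all equal that point. The difficulty lies with the $L^2$ median. We settle that case in a few lines, by averaging over directions the minimizing property of the univariate median. The proof covers every distribution in every dimension, needs no moments, and makes no use of angular symmetry. For the projection median, any median of a one-dimensional projection is admitted as its center, and we show that the midpoint convention would make the result false. Two companion results also receive short proofs: the characterization of angular symmetry by halfspaces, and maximality of simplicial depth at the center when hyperplanes have probability zero. Without that restriction the latter can fail.

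*AMS Subject Classification:* Primary 62H05; Secondary 62G05.

*Key words and phrases:* halfspace symmetry; angular symmetry; spatial median; depth function.

## 1 Introduction

A natural demand on a multivariate median is that it recover the center of a symmetric distribution. Zuo and Serfling (2000), hereafter ZS, studied this demand under a very weak notion of symmetry, *halfspace symmetry*. Their main theorem (Theorem 3.4 there) states that the $L^2$, halfspace and projection medians all meet it whenever the center is unique.

For the halfspace and projection medians this comes directly from the definitions. For the $L^2$ median, the argument of ZS has two branches.

- For continuous distributions, and discrete ones with no mass at the center, halfspace symmetry is shown to imply angular symmetry. The expected distance is then differentiated.
- For discrete distributions with mass at the center, a theorem of Kemperman (1987) moves the remaining mass to a circle, and a long rearrangement of sums follows.

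The second branch and a key step of the first are written out only in the plane. The passage to angular symmetry is now available for all distributions without an atom at the center; see Rousseeuw and Struyf (2004), and also Schneider (1970), Dutta, Ghosh and Chaudhuri (2011) and Lyons (2020). Similarly, when the points of a finite configuration can be paired across the center, as in the voting conditions of Plott (1967), the triangle inequality suffices. Neither route covers the general case (see Example 2.1 and Remarks 3.1(iii)).

Our proof replaces both branches by one observation. Euclidean distance is an average of distances between one-dimensional projections, and a center of halfspace symmetry minimizes the expected distance in every projection at once.

Both ingredients are classical. Baringhaus and Franz (2004) used the same averaging identity to lift a univariate inequality to $\mathbf R^d$. Durocher and Kirkpatrick (2009) and Basu, Bhattacharya and Talukdar (2012) averaged univariate medians over directions to approximate the $L^2$ median. Majority winners are also known to be distance minimizers in median graphs and related spaces (Bandelt and Barthélemy (1984), Buechel (2014)). We have not found the averaging argument applied to the theorem of ZS.

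Section 2 gives the notions of symmetry, together with a characterization of angular symmetry that the main proof does not need. In Section 3 we prove the main theorem (Theorem 3.1) and then treat the simplicial median, for which one assertion of ZS requires a restriction. Section 4 compares the proofs. The proofs of the two companion results are in the Appendix.

## 2 Halfspace and Angular Symmetry

### 2.1 Definitions and first properties

Throughout, $X$ has an arbitrary Borel distribution $F$ on $\mathbf R^d$, $d\ge1$. We write $\|\cdot\|$ for the Euclidean norm and $\sigma$ for the uniform probability measure on the unit sphere. For a real random variable $Y$, let
$$\mathrm{Med}(Y)=\{c:\ P(Y\le c)\ge 1/2,\ P(Y\ge c)\ge 1/2\}$$
be the closed interval of its medians.

Following ZS, $X$ is *halfspace symmetric* (H-symmetric) about $\theta$ if every closed halfspace containing $\theta$ has probability at least $1/2$. We then call $\theta$ a *center*. It suffices to test the halfspaces having $\theta$ on the boundary, namely $\{y:u'y\le u'\theta\}$ and $\{y:u'y\ge u'\theta\}$. Thus
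$$\theta\text{ is a center}\iff u'\theta\in\mathrm{Med}(u'X)\ \text{ for every unit vector }u. \tag{1}$$

Following Liu (1990), $X$ is *angularly symmetric* (A-symmetric) about $\theta$ if $(X-\theta)/\|X-\theta\|$, taken to be $0$ when $X=\theta$, has the same distribution as its negative. In that case opposite closed halfspaces through $\theta$ have equal probabilities, so $\theta$ is a center.

**Example 2.1** Let $X$ be uniform on the four points
$$(0,0,0),\quad(2,-1,-1),\quad(-1,2,-1),\quad(-1,-1,2).$$
The last three sum to zero, so a closed halfspace containing the origin contains at least one of them. Hence the origin is a center. By (1), any center has coordinates in $[-1,0]$ that sum to zero, so there is no other center. Yet $X$ is not A-symmetric, and no two of the outer points lie opposite each other across the origin. □

### 2.2 Characterizations and interrelations

The next result is Theorem 2.2 of ZS, with an "almost every" condition added. Cones have their vertex at the origin, and a *circular cone* is a set $\{z:u'z\ge a\|z\|\}$ with $\|u\|=1$ and $0<a<1$.

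**Theorem 2.1** *Put $Z=X-\theta$. The following are equivalent:*

(i) *$X$ is A-symmetric about $\theta$;*

(ii) *$P(Z\in C)=P(Z\in -C)$ for every circular cone $C$;*

(iii) *$P(Z\in C)=P(Z\in -C)$ for every convex Borel cone $C$;*

(iv) *$P(u'Z\ge0)=P(u'Z\le0)$ for every unit vector $u$;*

(v) *the equality in* (iv) *holds for $\sigma$-almost every $u$.*

The proof is in the Appendix. Condition (v) yields at once Theorem 2.6 of ZS, in the general form due to Rousseeuw and Struyf (2004).

**Corollary 2.1** *If $X$ is H-symmetric about $\theta$ and $P(X=\theta)=0$, then $X$ is A-symmetric about $\theta$.*

PROOF. By Fubini's theorem, $P(u'Z=0)=0$ for $\sigma$-almost every $u$. For such $u$, the two probabilities in (iv) have sum $1$ and are each at least $1/2$. So (v) holds. □

## 3 The Center-Locating Property of Four Medians

### 3.1 The medians

**The $L^2$-median.** This is any minimizer of
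$$M(x)=E\big(\|X-x\|-\|X\|\big).$$
The integrand is bounded by $\|x\|$, so $M$ is always finite. If $E\|X\|<\infty$, the minimizers are those of $E\|X-x\|$.

**The H-median.** This is any maximizer of the halfspace depth of Tukey (1975),
$$HD(x)=\inf\{P(X\in H):\ H\text{ a closed halfspace containing }x\}.$$

**The P-median.** This is any minimizer of the projection outlyingness
$$O(x)=\sup_{\|u\|=1}\frac{\mathrm{dist}\big(u'x,\mathrm{Med}(u'X)\big)}{\mathrm{MAD}(u'X)}.$$
Here MAD is the median absolute deviation, with ties resolved in any way. We set $0/0=0$ and $a/0=\infty$ for $a>0$. When the projected medians are unique, this is the usual formula. Otherwise it admits any median as the center of a projection (see Remarks 3.1(iv)).

**The S-median.** This is any maximizer of the simplicial depth of Liu (1990),
$$SD(x)=P\big(x\in\mathrm{conv}\{X_1,\dots,X_{d+1}\}\big),$$
where the $X_i$ are independent with distribution $F$.

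### 3.2 The $L^2$-, H- and P-medians

We need only the familiar minimizing property of the univariate median, with its case of equality.

**Lemma 3.1** *If $c\in\mathrm{Med}(Y)$ and $t\in\mathbf R$, then $E(|Y-t|-|Y-c|)\ge0$, with equality only if $t\in\mathrm{Med}(Y)$.*

PROOF. The case $t=c$ is trivial, and by reflection we may take $t>c$. Integrating the derivative of $s\mapsto|Y-s|$ and taking expectations gives
$$E\big(|Y-t|-|Y-c|\big)=\int_c^t\big(2P(Y\le s)-1\big)\,ds. \tag{2}$$
The integrand is nonnegative. If the integral is zero, then $P(Y\le s)=1/2$ for $c<s<t$. Hence $P(Y<t)=1/2$, and $t$ is a median. □

**Theorem 3.1** *Let $F$ be H-symmetric about a unique point $\theta$. Then, with the definitions of §3.1, $\theta$ is the unique $L^2$-median, the unique H-median and the unique P-median of $F$.*

PROOF. (a) *The $L^2$-median.* By rotation invariance and homogeneity, there is a constant $\kappa>0$ such that $\|z\|=\kappa\int|u'z|\,\sigma(du)$ for all $z\in\mathbf R^d$. Fix $x$. Since $|u'X-u'x|-|u'X-u'\theta|$ is bounded in absolute value by $\|x-\theta\|$, Fubini's theorem gives
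$$M(x)-M(\theta)=\kappa\int E\big(|u'X-u'x|-|u'X-u'\theta|\big)\,\sigma(du). \tag{3}$$
By (1) and Lemma 3.1 the integrand is nonnegative, so $\theta$ minimizes $M$.

The integrand is also continuous in $u$, by bounded convergence. If $M(x)=M(\theta)$, it therefore vanishes for every $u$. Lemma 3.1 and (1) then show that $x$ is a center, so $x=\theta$.

(b) *The H-median.* By definition, $HD(x)\ge1/2$ exactly when $x$ is a center, that is, when $x=\theta$.

(c) *The P-median.* By (1), $O(x)=0$ exactly when $x$ is a center, that is, when $x=\theta$. □

Parts (b) and (c) are essentially the arguments of ZS. The simplification is in (a).

**Remarks 3.1** (i) *Several centers.* If there is more than one center, each of the three sets of medians equals the set of centers. Parts (a) and (c) prove this as they stand. For (b), note that two distinct centers lie in disjoint closed halfspaces. Each of these must have probability exactly $1/2$, so $HD=1/2$ at every center.

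(ii) *A quantitative form.* For any $F$ and any point $\theta$, not necessarily a center, (2) bounds the integrand of (3) below by $(2HD(\theta)-1)\,|u'(x-\theta)|$. Consequently
$$M(x)-M(\theta)\ge\big(2HD(\theta)-1\big)\|x-\theta\|,\qquad x\in\mathbf R^d.$$

(iii) *The role of the norm.* The proof that a center is a minimizer works for every norm of the form $\int|u'z|\,\rho(du)$, with $\rho$ a finite measure on the sphere. This includes the $L^1$ norm and the norms $\|Az\|$ with $A$ nonsingular. Some such property is needed. In Example 2.1, the expected distance in the maximum norm is $3/2$ at the center but only $5/4$ at $(\frac12,\frac12,\frac12)$. Thus no argument using only convexity or the triangle inequality can prove the theorem.

(iv) *Nonunique projected medians.* ZS allow any point of the median interval to serve as the median, and in their proof they select $u'\theta$. Part (c) holds equally with that selection: $O(\theta)=0$, while for $x\ne\theta$ the direction of $x-\theta$ shows that $O(x)>0$. Selecting the midpoint of the interval would not do, as the next example shows. □

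**Example 3.1** Let $W$ be uniform on the planar disc of radius $1/2$ about $(0,1)$, and let $F$ be the equal mixture of the laws of $W$ and $-3W$. Then $F$ is A-symmetric about $0$. For $|u_2|<1/2$ the only median of $u'X$ is $0$, so the center is unique.

Now compute $O$ using midpoints. It suffices to consider $u_2\ge0$, where the midpoint of $\mathrm{Med}(u'X)$ is $-g(u)$, with $g(u)=\max\{u_2-\frac12,0\}$. The projections have uniformly bounded densities, so $\mathrm{MAD}(u'X)\ge b$ for some $b>0$ and all $u$. In particular $0<O(0)<\infty$. At $x=(0,-\varepsilon)$, with $0<\varepsilon<1$, the numerator in $O(x)$ is
$$|g(u)-\varepsilon u_2|\le\max\{(1-\varepsilon)g(u),\ \varepsilon\}.$$
Hence $O(x)\le\max\{(1-\varepsilon)O(0),\ \varepsilon/b\}<O(0)$ for small $\varepsilon$. □

### 3.3 The S-median

Theorem 3.5 of ZS asserts that the S-median locates a unique center under A-symmetry, but may miss it under H-symmetry. The second assertion is correct. The first needs a restriction, since simplicial depth need not be maximal at a center of symmetry, as Nagy (2023) has pointed out.

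**Theorem 3.2**

(i) *If $F$ is H-symmetric about $\theta$ and every hyperplane has probability zero, then $\theta$ is an S-median.*

(ii) *There is a distribution on $\mathbf R^2$ that is A-symmetric, and hence H-symmetric, about a unique center which is not an S-median.*

The proof is in the Appendix.

## 4 Concluding Discussion

Theorem 3.1 rests on the two identities (2) and (3). The earlier route must first turn information about halfspaces into symmetry of the law of the direction of $X-\theta$. That step is a uniqueness theorem for an integral transform. Its conclusion can fail when the center carries mass, which forces a second argument.

The present proof never asks for the law of the direction. It uses only the inequalities that define halfspace symmetry. An atom at the center therefore needs no separate treatment, and neither does the dimension, the type of distribution, or the differentiability of $M$.

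## Appendix: Proofs of the Companion Results

Schneider (1970) obtained the substance of Theorem 2.1 from spherical harmonics. Lyons (2020) chooses a great sphere of measure zero, projects a hemisphere onto a hyperplane, and applies the Cramér–Wold theorem. We instead smooth with a normal law, in the spirit of Walther's (1997) treatment of the Cramér–Wold theorem.

**Proof of Theorem 2.1.** Let $Y=Z/\|Z\|$, with $Y=0$ when $Z=0$. A cone contains $Z$ exactly when it contains $Y$, so (i) implies (ii) and (iii). A closed halfspace through the origin is a convex cone, so (iii) implies (iv). Letting $a\downarrow0$ in (ii) gives $P(u'Z>0)=P(u'Z<0)$, which is also (iv). Clearly (iv) implies (v).

Assume (v). Then $E\,\mathrm{sgn}(w'Y)=0$ for Lebesgue-almost every $w\in\mathbf R^d$. Let $G$ be a standard normal vector independent of $Y$, and fix $v\in\mathbf R^d$. For every real $t$ the vector $G+tv$ has a density, so
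$$0=E\,\mathrm{sgn}\big((G+tv)'Y\big)=E\,\psi(t\,v'Y),\qquad\psi(s)=\sqrt{2/\pi}\int_0^s e^{-r^2/2}\,dr.$$
The second equality follows by conditioning on $Y$, since $G'Y$ is standard normal when $Y\neq0$, and $\psi(0)=0$.

The power series of $\psi$ converges everywhere and contains every odd power with a nonzero coefficient. As $v'Y$ is bounded, we may take expectations term by term and compare coefficients of $t$. All odd moments of $v'Y$ therefore vanish, and so $E\sin(v'Y)=0$. Since $v$ was arbitrary, $Y$ has a real characteristic function, which is (i). □

**Proof of Theorem 3.2.** (i) This is the crossing argument of Liu (1990), also used by ZS. Fix $x\ne\theta$ and put $S=\mathrm{conv}\{X_1,\dots,X_{d+1}\}$. Since hyperplanes are null, almost surely any $d+1$ of the points $\theta,x,X_1,\dots,X_{d+1}$ are affinely independent. The segment from $\theta$ to $x$ then meets the boundary of $S$ only by crossing facets transversally, one at a time.

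Let $A_i$ be the event that the segment meets the facet opposite $X_i$. Let $H_i$ be the closed halfspace that contains $\theta$ and has this facet in its boundary. At such a crossing the segment leaves $S$ if $X_i\in H_i$, and enters $S$ otherwise. Therefore
$$\mathbf I\{\theta\in S\}-\mathbf I\{x\in S\}=\sum_{i=1}^{d+1}\mathbf I\{A_i\}\big(2\,\mathbf I\{X_i\in H_i\}-1\big).$$
Both $A_i$ and $H_i$ are determined by the vertices other than $X_i$. Given those vertices, the $i$th term has expectation $\mathbf I\{A_i\}(2F(H_i)-1)\ge0$. Hence $SD(\theta)\ge SD(x)$.

(ii) Let $F$ be uniform on $(\pm1,0)$ and $(0,\pm1)$. It is A-symmetric about $0$. Each coordinate has $0$ as its only median, so the center is unique.

The convex hull of three draws misses $0$ exactly when the draws contain no opposite pair. Of the $64$ outcomes, $4$ use a single point and $4\cdot6$ use exactly two adjacent points. Thus $SD(0)=36/64$. On the other hand,
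$$SD\big((1,0)\big)=1-(3/4)^3=37/64. \qquad\Box$$
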